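# Uncertainty Quantification in Synthetic Controls without Selecting the Binding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for synthetic controls bound the error from estimating the weights by simulating the basic inequality of least squares. The existing procedure first decides, by thresholding, which constraints bind, and its guarantee requires the others to be separated from binding. We ask what the simulation delivers on the original convex constraint set, centered at the estimated weights. If the simulated and actual scores have the same law, it gives a confidence ball with at least nominal finite-sample coverage, whatever the design, the error law, and the degree of misspecification. The factor 2 in the basic inequality is the smallest for which this holds. With a residual-based simulation and nondegenerate sub-Gaussian errors that are conditionally independent over time, the coverage loss is $O(\sqrt{h\log(2/h)})$ for designs of fixed rank and maximal leverage $h$. For Gaussian scores with known covariance, and up to a dimension-free remainder, the sharp factor is $2/\sqrt3$. In that setting the original predictand-specific bounds also become valid after reflection and dilation by the sharp constant $1+1/\sqrt2$.

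## 1 Introduction

Cattaneo, Feng, Palomba and Titiunik (2025, hereafter CFPT) construct prediction intervals for synthetic controls (SC) under staggered adoption, extending Cattaneo, Feng and Titiunik (2021). Their in-sample bound starts from the basic inequality
$$\delta'Q\delta\le 2\xi'\delta ,$$
where $\delta$ is the error in the weights, $Q$ is the Gram matrix, and $\xi$ is the centered score. They simulate $\xi$ and optimize over the feasible $\delta$ that satisfy the inequality. Feasibility depends on the unknown weights, so a threshold is used to classify each constraint as binding or slack.

The inequality remains true with 1 in place of 2. We ask whether this spare factor can pay for not knowing the weights, so that no classification is needed. It can, and no smaller factor would. Our contributions are the following.

1. **Coverage.** Run the program of CFPT on the constraint set centered at the estimate, with the simulated score as the objective. If the score is simulated from its true law, a quantile of the result bounds the estimation error at the nominal level, with no remainder (Theorem 1). The bound covers the in-sample errors of all predictands at once. Corollary 1 gives a feasible version under primitive conditions.
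2. **Sharpness.** With any factor below 2, coverage can be arbitrarily close to zero, even for correctly specified simplex weights. At small significance levels it also falls below nominal for Gaussian errors (Theorem 2).
3. **Length.** For a known symmetric score law, our intervals are, with high probability, within a universal constant of the length of the infeasible intervals of CFPT at half the significance level. Under equality constraints alone, a refinement that we include places them inside the infeasible intervals at the same level (Theorem 3).
4. **Gaussian constants.** For a known Gaussian score law, and allowing a dimension-free remainder, we find the sharp constants for the radius and for the original predictand-specific program (Theorem 4).

These results concern in-sample uncertainty. Out-of-sample bounds are taken as given.

### 1.1 Related Literature

The ordinary bootstrap is inconsistent at a boundary (Andrews, 2000). Asymptotic alternatives include the proximal bootstrap (Li, 2025) and test inversion for simplex weights (Canen and Song, 2025). Quasi-unconstrained estimators (Ketz, 2018; Fry, 2026) give Wald intervals, but they need a score with mean zero at the target. This excludes the misspecification that CFPT allow. Takatsu and Kuchibhotla (2025) obtain very general confidence sets by sample splitting. Our method uses the full sample and solves only convex programs.

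Our radius is the fixed point of a localized complexity, an idea developed by Bartlett, Bousquet and Mendelson (2005), Koltchinskii (2006), Chatterjee (2014) and Bellec (2018). Bellec (2021) gives data-driven confidence balls for particular shape constraints under Gaussian noise. The closest work is Wainwright (2025), who centers the complexity at the estimator and computes it from residuals. His bounds assume independent symmetric errors, use a radius of at least twice the error, and carry additive deviation terms. To our knowledge, the remainder-free guarantee for arbitrary score laws and the three sharp constants are new.

The proof of Theorem 1 combines a new deterministic comparison (Lemma 2) with the usual argument for Monte Carlo tests. The refinement (4.2) is a convex relaxation of test inversion, in the spirit of Dufour (2006). Pyramids, which we use for Theorem 2, appear as hard cases for least squares in Prasadan and Neykov (2024).

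### 1.2 Paper Organization

Section 2 gives a motivating example and Section 3 sets up the model. Section 4 describes the method and its feasible guarantee. Section 5 states the general results, and Section 6 concludes. The Appendix contains the proofs.

## 2 A Two-Donor Example

Take one treated unit and two distinct donors with weights $(w,1-w)$. Suppose the model is correctly specified, with independent Gaussian errors. Given a threshold $\varrho\in(0,1/2)$, CFPT replace $w\ge0$ by $w\ge\widehat w$ in the simulation whenever $\widehat w<\varrho$.

Suppose $0<w_0\le\varrho$. With probability $1/2$ we have $\widehat w<w_0$, and the constraint is then declared binding. Every simulated error in $w$ is nonnegative, while the actual error is negative. If the donors differ in the period being predicted, the in-sample bound therefore has coverage at most $1/2$, at every sample size.

This does not contradict Corollary 1 of CFPT, whose condition (iv) excludes such weights. The complete prediction interval may also still cover, because of slack in its out-of-sample part. The example shows that the in-sample guarantee does depend on that condition.

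## 3 Basic Framework

We use the general framework of CFPT, Section 6, with their weighting matrix taken positive semidefinite and absorbed into the data. The vector $Y$ stacks the pre-treatment features of all treated units. The matrix $X$ stacks the corresponding donor features and covariates. The constraint set $\mathcal K$ is nonempty and convex, and $X\mathcal K$ is closed. This covers simplex, lasso, ridge and L1-L2 weights, with or without unrestricted covariate coefficients.

All probabilities are conditional on a $\sigma$-field $\mathscr H$ that determines $X$, $\mathcal K$, and the post-treatment predictors. We assume $\mathbb E|Y|^2<\infty$, where $|\cdot|$ is the Euclidean norm. Let
$$\widehat\beta\in\arg\min_{\beta\in\mathcal K}|Y-X\beta|^2,\qquad \beta_0\in\arg\min_{\beta\in\mathcal K}\mathbb E|Y-X\beta|^2 ,$$
and write
$$U=Y-X\beta_0,\quad Q=X'X,\quad \|\delta\|=|X\delta|,\quad \gamma=X'\mathbb EU,\quad \xi=X'U-\gamma,\quad \Delta=\mathcal K-\beta_0 .$$
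The matrix $Q$ may be singular, and misspecification may make $\gamma$ nonzero. Let $P_0$ be the law of $\xi$. All scores, actual or simulated, lie in $\mathcal G=\operatorname{range}(X')$. We also use
$$\|p\|_*=\sup\{p'\delta:\delta\in\operatorname{span}(\mathcal K-\mathcal K),\ \|\delta\|\le1\}.$$

Each causal predictand $\tau$ of CFPT, whether or not it averages over units or periods, has a predictor vector $p_\tau$ such that
$$\widehat\tau-\tau=\mathsf{InErr}(\tau)+\mathsf{OutErr}(\tau),\qquad \mathsf{InErr}(\tau)=p_\tau'(\beta_0-\widehat\beta).$$

## 4 Uncertainty Quantification

Let $G$ be drawn, given the data, from a law $P^\star$ on $\mathcal G$. The $(1-\alpha)$-quantile of a statistic $F(G)$ is $\inf\{r:P^\star(F\le r)\ge1-\alpha\}$. As in CFPT, we ignore the error from using finitely many draws. For $b\in\mathcal K$, define
$$\mathcal M(b,g)=\{\delta\in\mathcal K-b:\ \|\delta\|^2\le2g'\delta\},$$
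and let $\mathfrak c_p(b,\alpha)$ be the $(1-\alpha)$-quantile of $\sup_{\delta\in\mathcal M(b,G)}p'\delta$. The infeasible in-sample interval of CFPT is
$$\mathcal I_0(p,\alpha)=\big[-\mathfrak c_p(\beta_0,\alpha/2),\ \mathfrak c_{-p}(\beta_0,\alpha/2)\big].$$

### 4.1 In-Sample Uncertainty Quantification

For $c>0$, define the radius $R_c\ge0$ by
$$R_c(b,g)^2=\sup\big\{c|g'\delta|:\ \delta\in\mathcal K-b,\ \|\delta\|^2\le c|g'\delta|\big\}.\tag{4.1}$$
For $c=2$ this is the program of CFPT with $p=2g$, solved once for each sign of $g$. Let $\widehat r_c$ be the $(1-\alpha)$-quantile of $R_c(\widehat\beta,G)$.

The radius $\widehat r_2$ is valid by itself. It can be reduced, at no cost in the guarantee, by also letting the center move:
$$\widetilde R(b,g)^2=\sup\big\{|g'(\beta-v)|:\ \beta,v\in\mathcal K,\ \max(\|\beta-v\|^2,\|v-b\|^2)\le|g'(\beta-v)|\big\}.\tag{4.2}$$
Let $\widetilde r$ be the $(1-\alpha)$-quantile of $\widetilde R(\widehat\beta,G)$, and put $\widehat r=\min(\widehat r_2,\widetilde r)$. Our in-sample interval is
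$$\mathcal I(p)=\Big[\inf_{\delta\in\mathcal B}p'\delta,\ \sup_{\delta\in\mathcal B}p'\delta\Big],\qquad \mathcal B=\{\delta\in\mathcal K-\widehat\beta:\|\delta\|\le\widehat r\}.\tag{4.3}$$
If $\|\widehat\beta-\beta_0\|\le\widehat r$, then $p'(\beta_0-\widehat\beta)\in\mathcal I(p)$ for every $p$.

### 4.2 Algorithmic Implementation

Group the rows of $X$ and $U$ into blocks $X_t$ and $U_t$ by calendar period.

1. Compute $\widehat\beta$, the residuals $\widehat U=Y-X\widehat\beta$, and $\widehat\Sigma=\sum_tX_t'\widehat U_t\widehat U_t'X_t$.
2. Draw $G$ repeatedly from $P^\star=\mathsf N(0,\widehat\Sigma)$ and obtain $\widehat r$ from (4.1) and (4.2).
3. For each predictand, compute $\mathcal I(p_\tau)$.
4. Given an out-of-sample interval $\mathcal I_{\rm out}(\tau)$, report $\widehat\tau-\mathcal I(p_\tau)-\mathcal I_{\rm out}(\tau)$.

For the constraints listed in Section 3, all the optimizations are second-order cone programs. Step 2 is shared by all predictands.

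### 4.3 Theoretical Justification

**Assumption 1.** The blocks $e_t=U_t-\mathbb EU_t$ are independent. For some $0<\underline\sigma\le\bar\sigma$, they satisfy $\mathbb V[e_t]\succeq\underline\sigma^2I$ and $\mathbb E\exp(a'e_t)\le\exp(\bar\sigma^2|a|^2/2)$ for all $a$.

The assumption allows heteroskedasticity and dependence across treated units. It places no restriction on $\mathbb EU_t$.

**Corollary 1.** *Let Assumption 1 hold, let $d=\operatorname{rank}X\ge1$, and let $h=\max_t\lambda_{\max}(X_tQ^+X_t')$. The procedure of Section 4.2 satisfies*
$$\mathbb P\big(p'(\beta_0-\widehat\beta)\in\mathcal I(p)\text{ for all }p\big)\ge1-\alpha-C\sqrt{h\log(2/h)},$$
*where $C$ depends only on $d$ and $\bar\sigma/\underline\sigma$. If $\mathcal I_{\rm out}(\tau)$ has coverage at least $1-\alpha_{\rm out}$, the interval in Step 4 covers $\tau$ with at least this probability minus $\alpha_{\rm out}$.*

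The constant does not depend on $\mathcal K$, on $\beta_0$, or on the misspecification. There is no threshold, no separation condition, and no smoothness requirement on the constraints.

Consider the outcome-only design of CFPT, with a fixed number of units and at least $T_0$ pre-treatment periods. If the donors are random walks with nonsingular innovation variance, the functional central limit theorem gives $h=O_{\mathbb P}(1/T_0)$. The coverage loss is then $O_{\mathbb P}(\sqrt{\log T_0/T_0})$.

## 5 Theoretical Foundations

Let $\mathsf d=\sup_A\{P^\star(A)-P_0(A)\}$, where $A$ ranges over the open convex subsets of $\mathcal G$ with $A=-A$. The law $P^\star$ may depend on the data in any way.

**Theorem 1.** *In the framework of Section 3, for all $\alpha\in(0,1)$ and $\epsilon\ge0$,*
$$\mathbb P\big(\|\widehat\beta-\beta_0\|>\min(\widehat r_2,\widetilde r)\big)\le\alpha+\epsilon+\mathbb P(\mathsf d>\epsilon).$$
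*In particular, the probability is at most $\alpha$ when $P^\star=P_0$.*

Conditions (ii) and (iii) of Theorem 1 in CFPT, which localize the error and approximate $\Delta$, have no counterpart here. The covariance requirement becomes one-sided. If $P_0=\mathsf N(0,\Sigma)$ and $P^\star=\mathsf N(0,\widehat\Sigma)$ with $\widehat\Sigma\succeq\Sigma$, then $\mathsf d=0$ by Anderson's inequality. This is why Step 1 needs no model for $\mathbb EU_t$.

### 5.1 Sharpness of the Factor Two

**Theorem 2.** *Fix $c\in(0,2)$ and $\alpha\in(0,1)$. Consider models with one treated unit, simplex weights, independent mean-zero errors, and $P^\star=P_0$, with any numbers of donors and periods.*

*(a) The supremum of $\mathbb P(\|\widehat\beta-\beta_0\|>\widehat r_c)$ over these models is 1.*

*(b) Over those with heteroskedastic Gaussian errors, it is at least $1-\Phi\big(\tfrac c2\Phi^{-1}(1-\alpha/2)\big)$.*

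The bound in (b) is $\alpha^{c^2/4+o(1)}$ as $\alpha\to0$. Hence 2 is the smallest factor that is valid at every level, even for Gaussian errors.

### 5.2 Length

**Theorem 3.** *Suppose $P^\star=P_0$ and this law is symmetric about zero.*

*(a) With probability at least $1-\alpha$, for all $p$, the length of $\mathcal I(p)$ is at most 18 times that of $\mathcal I_0(p,\alpha/2)$.*

*(b) If $\mathcal K$ is affine, then $\mathcal I(p)\subseteq\mathcal I_0(p,\alpha)$ for all $p$.*

These comparisons are between our simultaneous intervals and pointwise intervals that know $\beta_0$. We do not claim that 18 is sharp, or that either interval is the shortest possible.

### 5.3 Gaussian Scores

The example behind Theorem 2 has one dominant direction of noise. If a remainder of the size of a single direction is allowed, the Gaussian constant is smaller. The original objective $p'\delta$ can then be kept as well.

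**Theorem 4.** *Suppose $P^\star=P_0=\mathsf N(0,\Sigma)$ with $\Sigma\preceq\sigma^2Q$ and $\sigma>0$. Let $\alpha<1/2$ and $t\ge1$, and fix $p$ with $\|p\|_*<\infty$. For a universal constant $C$, each of the following holds with probability at least $1-4e^{-t^2/2}$:*
$$\text{(a)}\quad\|\widehat\beta-\beta_0\|\le\widehat r_{2/\sqrt3}+C\sigma t,$$
$$\text{(b)}\quad p'(\beta_0-\widehat\beta)\le\Big(1+\frac1{\sqrt2}\Big)\mathfrak c_p(\widehat\beta,\alpha)+C\sigma t\|p\|_* .$$
*Neither $2/\sqrt3$ nor $1+1/\sqrt2$ can be lowered. If either is, there are correctly specified models with $X=I$ and $\sigma=\|p\|_*=1$ along which the left side minus the first term on the right tends to infinity in probability.*

The upper endpoint in (b) uses $\mathfrak c_p$, whereas that of $\mathcal I_0$ uses $\mathfrak c_{-p}$. The bounds are thus reflected as well as dilated. Reflection corrects the error of sign in Section 2.

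## 6 Conclusion

The basic-inequality simulation does not need to know which constraints bind. Centered at the estimate, it bounds the estimation error uniformly over convex constraints and misspecification, and the factor 2 is exactly what this requires. One limitation is that the constant in Corollary 1 depends on the rank of the design. Theorem 1 has no such dependence, but using it with many donors and few periods requires other information about the score law.

## Appendix: Proofs

We use the following published results.

- **Gaussian concentration** (Boucheron, Lugosi and Massart, 2013). If $F$ is an $L$-Lipschitz function of a standard normal vector, then $\mathbb V[F]\le L^2$ and $\mathbb P(F-\mathbb EF\ge Lt)\le e^{-t^2/2}$. By Cantelli's inequality, $\mathbb P(F\ge\mathbb EF-L)\ge1/2$.
- **Anderson (1955).** If $\Sigma_1\preceq\Sigma_2$ and $A$ is convex and symmetric, then $\mathsf N(0,\Sigma_2)(A)\le\mathsf N(0,\Sigma_1)(A)$.
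- **Raič (2019).** Let $\zeta_t\in\mathbb R^d$ be independent and centered, with variances summing to $I$. For every measurable convex $A$, $|\mathbb P(\sum_t\zeta_t\in A)-\mathsf N(0,I)(A)|\le(42d^{1/4}+16)\sum_t\mathbb E|\zeta_t|^3$.

### A.1 Two Deterministic Lemmas

Define
$$W(b,g,r)=\sup\{|g'\delta|:\delta\in\mathcal K-b,\ \|\delta\|\le r\},$$
which is a seminorm in $g$. For $g\in\mathcal G$, the value $g'\delta$ depends only on $X\delta$. Since $X\mathcal K$ is closed, this supremum and the one in (4.1) are attained.

**Lemma 1.** *For $r>0$, the following are equivalent:*

*(i) $R_c(b,g)\ge r$;*

*(ii) some $\delta\in\mathcal K-b$ satisfies $c|g'\delta|\ge r\max(r,\|\delta\|)$;*

*(iii) $cW(b,g,r)\ge r^2$.*

*Proof.* Under (i), a maximizer in (4.1) has $c|g'\delta|\ge\max(r^2,\|\delta\|^2)$, which gives (ii). Multiplying the vector in (ii) by $r/\max(r,\|\delta\|)$ gives (iii). Under (iii), a maximizer for $W$ is feasible in (4.1), which gives (i). ∎

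Let $\delta(g)$ minimize $\|\delta\|^2-2(\gamma+g)'\delta$ over $\Delta$, so that we may take $\delta(\xi)=\widehat\beta-\beta_0$. Define
$$S(\delta)=\|\delta\|^2-\gamma'\delta .$$
Optimality of $\beta_0$ gives $\gamma'\delta\le0$ on $\Delta$. Hence $S(\delta)\ge\|\delta\|^2$ there.

**Lemma 2.** *Let $x\in\Delta$, $r=\|x\|>0$, and $y=\delta(g)$. If $S(y)\ge S(x)$, then*
$$W(\beta_0,g,r)\ge r^2\qquad\text{and}\qquad 2W(\beta_0+x,g,r)\ge r^2 .$$

*Proof.* The first-order condition for $y$ is $(g+\gamma-Qy)'(y-v)\ge0$ for all $v\in\Delta$. Taking $v=0$ gives
$$g'y\ge S(y)\ge\max(\|y\|^2,r^2).\tag{A.1}$$
The first claim follows from Lemma 1 with $c=1$.

For the second claim we verify Lemma 1(ii) with $c=2$. If $2g'x\ge r^2$, the vector $-x\in\Delta-x$ suffices. Otherwise (A.1) gives
$$2g'(y-x)\ge2S(y)-r^2\ge S(y)\ge r^2.\tag{A.2}$$
Put $\ell=\|y-x\|$. Taking $v=x$ in the first-order condition gives
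$$\begin{aligned}2g'(y-x)&\ge2y'Q(y-x)-2\gamma'(y-x)\\&=\ell^2+r^2-\|y\|^2+2\{S(y)-S(x)\}\\&\ge\ell^2+r^2-S(y).\end{aligned}$$
Average this with the bound $2g'(y-x)\ge S(y)$ from (A.2). We obtain $2g'(y-x)\ge(\ell^2+r^2)/2\ge r\ell$. Together with (A.2), this shows that $y-x\in\Delta-x$ satisfies Lemma 1(ii). ∎

### A.2 Proof of Theorem 1

Let $T(g)=S(\delta(g))$ and $r=\|\widehat\beta-\beta_0\|$. Suppose $r>\widehat r$, and consider the open, convex, symmetric sets
$$A_1=\{g:2W(\widehat\beta,g,r)<r^2\},\qquad A_2=\{g:W(\beta_0,g,r)<r^2\}.$$
By Lemma 1, $A_1=\{g:R_2(\widehat\beta,g)<r\}$. If $g\notin A_2$, take $v=\beta_0$ in (4.2) and let $\beta-v$ attain $W(\beta_0,g,r)$. This shows $\widetilde R(\widehat\beta,g)\ge r$. Since $r$ exceeds one of the two quantiles, $P^\star(A_j)\ge1-\alpha$ for some $j$.

By Lemma 2, both sets lie in $\{g:T(g)<T(\xi)\}$. Let $\pi(s)=P_0(T\ge s)$. If also $\mathsf d\le\epsilon$, it follows that $\pi(T(\xi))\le\alpha+\epsilon$. Since $\pi(T(\xi))$ is a p-value, this event has probability at most $\alpha+\epsilon$. ∎

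### A.3 Proof of Corollary 1

The radii depend only on fitted values, so we may reparametrize to make $X'X=I_d$. Let $h_t=\lambda_{\max}(X_tX_t')$, so that $\sum_th_t\le d$. Put $\eta=\sqrt{h\log(2/h)}\le1$. Constants below depend only on $d$ and $\bar\sigma/\underline\sigma$.

The vectors $\xi_t=X_t'e_t$ are independent and sub-Gaussian with parameter $\bar\sigma\sqrt{h_t}$. Also $\Sigma=\mathbb V[\xi]\succeq\underline\sigma^2I$. By Raič's bound, $P_0$ and $\mathsf N(0,\Sigma)$ differ on convex sets by at most $C\sum_th_t^{3/2}\le C\sqrt h$.

Let $\mu_t=X_t'\mathbb EU_t$, and define
$$\widetilde\Sigma=\sum_t(\xi_t+\mu_t)(\xi_t+\mu_t)',\qquad\bar\Sigma=\Sigma+\sum_t\mu_t\mu_t' .$$
With $a_t=\bar\Sigma^{-1/2}\xi_t$ and $b_t=\bar\Sigma^{-1/2}\mu_t$,
$$\bar\Sigma^{-1/2}\widetilde\Sigma\bar\Sigma^{-1/2}-I=\sum_t(a_ta_t'-\mathbb Ea_ta_t')+\sum_t(a_tb_t'+b_ta_t').$$
Each entry of the first sum adds independent centered terms with sub-exponential norms at most $Ch_t$, and $\sum_th_t^2\le dh$. Each entry of the second sum is sub-Gaussian with parameter $C\sqrt h$, because $\sum_t|b_t|^2\le d$. By Bernstein's inequality and a union bound, with probability at least $1-Ch$,
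$$\widetilde\Sigma\succeq(1-C\eta)\bar\Sigma\qquad\text{and}\qquad|\xi|\le C\bar\sigma\sqrt{\log(2/h)}.$$
We may assume $\eta$ is smaller than any given constant, since the result is otherwise trivial.

Write $x=\widehat\beta-\beta_0$. Then $|x|^2\le\xi'x$, so $|x|\le|\xi|$. Also $X_t'\widehat U_t=\xi_t+\mu_t-X_t'X_tx$. For every $v$, the triangle inequality gives
$$(v'\widehat\Sigma v)^{1/2}\ge(v'\widetilde\Sigma v)^{1/2}-\Big(\sum_t(v'X_t'X_tx)^2\Big)^{1/2}\ge(v'\widetilde\Sigma v)^{1/2}-\sqrt h\,|v||\xi| .$$
Hence $\widehat\Sigma\succeq(1-C\eta)\Sigma$ on the event above. For convex symmetric $A$, Anderson's inequality and a comparison of densities give
$$\mathsf N(0,\widehat\Sigma)(A)\le\mathsf N(0,(1-C\eta)\Sigma)(A)\le(1-C\eta)^{-d/2}\,\mathsf N(0,\Sigma)(A).$$
Thus $\mathbb P(\mathsf d>C\eta)\le Ch$, and Theorem 1 applies. The last statement is a union bound. ∎

### A.4 Proof of Theorem 2

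Let $U_0$ be centered. Suppose some $q\in[1,2/c)$ satisfies $\mathbb P(|U_0|>q)<\alpha$. Choose $\kappa\in(0,1/2)$ with $cq<1+(1-2\kappa)^2$.

Let $B$ be the unit ball of $\mathbb R^n$, and let $\mathcal P$ be a polytope with $(1-\kappa)B\subseteq\mathcal P\subseteq B$. There are $n+1$ periods. The donor paths are $0$ and the vectors $(1,v)$, where $v$ is a vertex of $\mathcal P$. The treated path is $Y=(U_0,u)$, with $u\sim\mathsf N(0,(1-2\kappa)^2I/n)$ independent of $U_0$. Thus $X\beta_0=0$ and $\gamma=0$.

As $n\to\infty$, $|u|\to1-2\kappa$ in probability. On the event $\{U_0\ge1,\ u\in\mathcal P\}$ the fitted path is $(1,u)$, so $\|\widehat\beta-\beta_0\|^2=1+|u|^2$.

Write $G=X'(U_0^\star,u^\star)$, where $(U_0^\star,u^\star)$ is an independent copy of $Y$. On the same event, evaluating $|G'(\beta-\widehat\beta)|$ at the vertices of the simplex gives
$$R_c(\widehat\beta,G)^2\le c\big\{\max(|U_0^\star|,|u^\star|)+|u'u^\star|\big\}.$$
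Given $u\in\mathcal P$, the variance of $u'u^\star$ is at most $1/n$. Therefore $\widehat r_c^{\,2}\le cq+o(1)$, and the probability of a miss is at least $\mathbb P(U_0\ge1)-o(1)$.

For (a), let $U_0=1$ with probability $1-\eta$ and $U_0=1-1/\eta$ otherwise. Take $q=1$ and let $\eta\downarrow0$.

For (b), let $U_0\sim\mathsf N(0,s^2)$. A suitable $q$ exists whenever $s\,\Phi^{-1}(1-\alpha/2)<2/c$. Let $s$ increase to this limit. ∎

### A.5 Proof of Theorem 3

**(a)** Let $r_0$ be the $(1-\alpha)$-quantile of $R_2(\beta_0,G)$, and let $x=\widehat\beta-\beta_0$. The basic inequality gives $\|x\|\le R_2(\beta_0,\xi)$. So $\|x\|\le r_0$ with probability at least $1-\alpha$, and we work on this event.

If $R_2(\beta_0,g)\le r_0$, then Lemma 1 gives $2|g'v|\le r_0\max(r_0,\|v\|)$ for all $v\in\Delta$. For $r>2r_0$ it follows that
$$2W(\widehat\beta,g,r)\le r_0(r+r_0)+r_0^2<r^2 .$$
Hence $\widehat r\le2r_0$, and $x+\mathcal B\subseteq\Delta(3r_0)$, where $\Delta(r)=\{v\in\Delta:\|v\|\le r\}$. If $r_0=0$, this set lies in every $\mathcal M(\beta_0,g)$ and we are done.

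Otherwise fix $r\in(0,r_0)$. Put $a_\pm=\mathfrak c_{\pm p}(\beta_0,\alpha/4)\ge0$ and $\mathcal M^\pm=\mathcal M(\beta_0,g)\cup\mathcal M(\beta_0,-g)$. By symmetry and a union bound, with probability at least $1-\alpha$ we have $-a_-\le p'\delta\le a_+$ on $\mathcal M^\pm$. Also $R_2(\beta_0,G)>r$ with probability greater than $\alpha$. Choose $g$ with both properties. Lemma 1 gives $y\in\Delta(r)$ with $2|g'y|\ge r^2$, and this $y$ lies in $\mathcal M^\pm$.

Let $v\in\Delta(r)$. If $2|g'v|\ge r^2/5$, then $v/5\in\mathcal M^\pm$. Otherwise
$$\|(y+v)/5\|^2\le4r^2/25\le2|g'(y+v)/5|,$$
so $(y+v)/5\in\mathcal M^\pm$. In both cases $-5a_--a_+\le p'v\le5a_++a_-$.

The range of $p'v$ on $\Delta(r)$ thus has length at most $6(a_++a_-)$. Convexity gives $\Delta(3r_0)\subseteq(3r_0/r)\Delta(r)$. Let $r\uparrow r_0$.

**(b)** If $\|p\|_*=\infty$, then $\mathcal I_0(p,\alpha)=\mathbb R$, so assume it is finite. From (4.2), $\widetilde R(b,g)\le\|g\|_*$. Hence $\mathcal I(p)\subseteq[-a,a]$, where $a$ is the $(1-\alpha)$-quantile of $\|p\|_*\|G\|_*$.

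For affine $\mathcal K$, the set $\mathcal M(\beta_0,g)$ is a ball of radius $\|g\|_*$. The supremum of $p'\delta$ over it equals $\|p\|_*\|g\|_*$ plus a linear function of $g$. By symmetry, this exceeds any $s<a$ with probability at least $\frac12P_0(\|p\|_*\|G\|_*>s)>\alpha/2$. The same holds for $-p$, so $\mathfrak c_{\pm p}(\beta_0,\alpha/2)\ge a$. ∎

### A.6 Proof of Theorem 4

Pass to orthonormal coordinates on $X\operatorname{span}(\mathcal K-\mathcal K)$ and rescale. We may then assume that $Q=I$, $\Sigma\preceq I$, $|p|\le1$, and $\Delta$ is closed. Now $\delta(g)$ is the projection of $\gamma+g$ onto $\Delta$, with $\delta(0)=0$. Projections satisfy
$$|\delta(g)-\delta(\tilde g)|^2\le(g-\tilde g)'(\delta(g)-\delta(\tilde g)).\tag{A.3}$$
Write $\xi=\Sigma^{1/2}z$ with $z$ standard normal. Put $x=\delta(\xi)$ and $D=\mathbb E\,\xi'x$. Then $x$ is 1-Lipschitz in $z$, and $\mathbb E|x|^2\le D$.

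**Lemma 3.** *Let $(\lambda,\theta)$ be $(1,1/2)$ or $(\sqrt2-1,1/\sqrt2)$, and set*
$$r^2=(1+\lambda^2-2\lambda\theta)D,\qquad m=\lambda\sqrt{1-\theta^2}\,D .$$
*Let $f$ satisfy $\max(20t,-\mathbb Ep'x)\le f\le\sqrt D$. With probability at least $1-3e^{-t^2/2}$, both of the following hold:*

*(i) $|x|\le\sqrt D+t$ and $-p'x\le f+t$;*

*(ii) with probability at least $1/2$ over $G$, some $u\in\Delta$ satisfies*
$$-p'u\le f,\qquad|\lambda u-x|\le r,\qquad G'(\lambda u-x)\ge(1-Ct/f)\,m .$$

*Proof.* Put $\varepsilon=t/f$, so that $D^{-1/2}\le\varepsilon\le1/20$. In both cases $0.76\sqrt D\le r\le\sqrt D$ and $m\ge0.29D$.

*Step 1: a correlated copy.* Let $\zeta=\theta\xi+\sqrt{1-\theta^2}\,G$ and $y=\delta(\zeta)$. Then $y$ has the law of $x$. Gaussian regression gives $\mathbb E\zeta'x=\mathbb E\xi'y=\theta D$ and $\lambda\,\mathbb EG'y=m$. By (A.3), $\mathbb E|x-y|^2\le2(1-\theta)D$. Therefore
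$$\mathbb E|\lambda y-x|^2=(1-\lambda)^2\,\mathbb E|x|^2+\lambda\,\mathbb E|x-y|^2\le r^2 .\tag{A.4}$$
So $y$ meets the three requirements in (ii) on average.

*Step 2: an interior point.* Let $A_0$ be the set of $z$ for which (i) holds. It has probability at least $1-2e^{-t^2/2}$. For $z\in A_0$, define
$$N_z(u)=\max\{-p'u/f,\ |\lambda u-x(z)|/r\},\qquad\mathcal D_z=\{u\in\Delta:N_z(u)\le1\},\qquad u_z=\tfrac34x(z).$$
Substituting (i) and $\varepsilon\le1/20$ shows that $N_z(u_z)\le19/20$ in both cases. The set $\mathcal D_z$ is compact, with diameter at most $2r/\lambda\le4\sqrt D$. Put
$$V_z(g)=\max_{u\in\mathcal D_z}g'(u-u_z)\ge0,\qquad w(z)=\mathbb E_GV_z(G).$$

*Step 3: $w(z)$ is rarely small.* Let $A=\{z\in A_0:\lambda w(z)\le(1-C_1\varepsilon)m\}$, and suppose $\mathbb P(A)>e^{-t^2/2}$. By Gaussian concentration, $\operatorname{dist}(z,A)$ has mean at most $t$ and variance at most 1. Using a countable dense subset of $A$, choose a measurable $\bar z=\bar z(z)\in A$ with $|z-\bar z|\le\operatorname{dist}(z,A)+1$. Then $|z-\bar z|$ has $L^2$ norm at most $3t$.

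Let $\kappa=20(N_{\bar z}(y)-1)_+$. By (A.4) and the inequality $-\mathbb Ep'y\le f$,
$$\frac\kappa{20}\le\frac{|p'y-\mathbb Ep'y|}f+\frac{\big||\lambda y-x|-\mathbb E|\lambda y-x|\big|+|z-\bar z|}r .$$
The Gaussian variance bound gives $\|\kappa\|_{L^2}\le C_0\varepsilon$ for a universal $C_0$.

By convexity of $N_{\bar z}$, the point $(y+\kappa u_{\bar z})/(1+\kappa)$ lies in $\mathcal D_{\bar z}$. Hence
$$G'(y-u_{\bar z})\le(1+\kappa)V_{\bar z}(G).$$
Since $G$ is independent of $\bar z$, the left side has mean $m/\lambda$. Given $\bar z$, the variable $V_{\bar z}(G)$ has mean $w(\bar z)$ and standard deviation at most $4\sqrt D\le14\varepsilon m$. The Cauchy–Schwarz inequality yields
$$m\le(1+C_0\varepsilon)\{1-(C_1-14)\varepsilon\}\,m .$$
This is false for $C_1=C_0+14$. With that choice, $\mathbb P(A)\le e^{-t^2/2}$.

*Step 4.* For $z\in A_0\setminus A$, the variable $\max_{u\in\mathcal D_z}G'(\lambda u-x)$ has mean $\lambda w(z)>(1-C_1\varepsilon)m$. Its standard deviation is at most $r\le4\varepsilon m$. Cantelli's inequality gives (ii). ∎

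**Bound (a).** If $\sqrt D<20t$, then $|x|\le21t$ with the required probability.

Otherwise apply Lemma 3 with $(\lambda,\theta)=(1,1/2)$, $p=0$ and $f=\sqrt D$. For $c=2/\sqrt3$ we have $cm=r^2=D$. Let $s=(1-Ct/f)_+$. The vector $\delta=s(u-x)\in\Delta-x$ satisfies $|\delta|^2\le s^2D\le cG'\delta$. Thus $R_c(\widehat\beta,G)\ge s\sqrt D$ with probability at least $1/2>\alpha$. It follows that
$$\widehat r_c\ge\sqrt D-Ct\ge|x|-(C+1)t .$$

**Bound (b).** Let $f=-\mathbb Ep'x\le\sqrt D$. If $f<20t$, then $-p'x\le21t$ with the required probability, and $\mathfrak c_p\ge0$.

Otherwise apply Lemma 3 with $(\lambda,\theta)=(\sqrt2-1,1/\sqrt2)$, for which $2m=r^2=(2-\sqrt2)D$. Also require $-p'x\ge f-t$, at a cost of $e^{-t^2/2}$ in probability. With $s=(1-Ct/f)_+$, the vector $\delta=s(\lambda u-x)\in\Delta-x$ satisfies $|\delta|^2\le s^2r^2\le2G'\delta$. So it belongs to $\mathcal M(\widehat\beta,G)$, and
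$$p'\delta\ge s\{(1-\lambda)f-t\}\ge(1-\lambda)f-(C+1)t .$$
The same lower bound therefore holds for $\mathfrak c_p(\widehat\beta,\alpha)$. Since $-p'x\le f+t$ and $1/(1-\lambda)=1+1/\sqrt2$, bound (b) follows.

**Sharpness.** In both examples $X=I$, $\beta_0=0$, and $U$ is standard normal. We measure lengths in units of $\sqrt n$. Limits are in probability as $n\to\infty$. Thus $|G|\to1$ and $G'x\to0$.

For (a), let $\mathcal K$ be the unit ball of $\mathbb R^n$ in these units, so that $|x|\to1$. Suppose $\delta$ and $x+\delta$ both lie in the unit ball. One of them has a component of length at least $|x|/2$ along $x$. Their common component orthogonal to $x$ therefore has length at most $(1-|x|^2/4)^{1/2}$. Hence $W(\widehat\beta,G,1)\le\sqrt3/2+o_{\mathbb P}(1)$.

Given $c<2/\sqrt3$, choose $r\in(0,1)$ with $c\sqrt3/2<r^2$. By Lemma 1, $\widehat r_c\le r$ with probability tending to one, while $|x|\to1$.

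For (b), fix $\kappa>0$. Let $\mathcal K=\{(v_0,v)\in\mathbb R\times\mathbb R^n:v_0\ge\kappa|v|\}$ and $p=(-1,0)$. By the formula for projection onto this cone, the last $n$ coordinates of $x$ have length tending to $a=1/(1+\kappa^2)$, and $-p'x\to\kappa a$.

The set $x+\mathcal M(\widehat\beta,G)$ is the intersection of $\mathcal K$ with the ball of center $x+G$ and radius $|G|$. Every point in it has $|v|\ge\sqrt{1+a^2}-1-o_{\mathbb P}(1)$. Since $v_0\ge\kappa|v|$,
$$\mathfrak c_p(\widehat\beta,\alpha)\le\kappa\big(a+1-\sqrt{1+a^2}\big)+o_{\mathbb P}(1).$$
As $\kappa\downarrow0$, the ratio $a/(a+1-\sqrt{1+a^2})$ tends to $1+1/\sqrt2$. Any smaller dilation therefore leaves a positive gap for small $\kappa$.

In the original units, both gaps are at least a constant multiple of $\sqrt n$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS* 6.

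Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68.

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics* 33.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* 46.

Bellec, P. C. (2021). Adaptive confidence sets in shape restricted regression. *Bernoulli* 27.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Canen, N., and Song, K. (2025). Simple inference on a simplex-valued weight. arXiv:2501.15692.

Cattaneo, M. D., Feng, Y., Palomba, F., and Titiunik, R. (2025). Uncertainty quantification in synthetic controls with staggered treatment adoption. *Review of Economics and Statistics*.

Cattaneo, M. D., Feng, Y., and Titiunik, R. (2021). Prediction intervals for synthetic control methods. *Journal of the American Statistical Association* 116.

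Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* 42.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. *Journal of Econometrics* 133.

Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.

Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. *Journal of Econometrics* 207.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics* 34.

Li, J. (2025). The proximal bootstrap for constrained estimators. *Journal of Statistical Planning and Inference*.

Prasadan, A., and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* 25.

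Takatsu, K., and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Wainwright, M. J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.
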